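# Near-optimal generalisation bounds for doubly-stochastic mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a retrieval model on its hardest labels and hardest examples protects rare subpopulations, but both forms of selection have a statistical cost. The generalisation bound of Rawat et al. (2020) pays a factor $1/\alpha$ to cover subpopulations of mass $\alpha$, and leaves the cost of the labels implicit. In this paper, we determine both costs for scorers controlled by any strongly convex regulariser. If the loss keeps the hardest $1/R$ fraction of the sampled labels, the uniform generalisation gap on $N$ examples has worst-case order $\sqrt{\log(eR/\alpha)/(\alpha N)}$, up to a factor $\sqrt{\log\log N}$. This factor disappears when $R/\alpha$ is at least a fixed power of $N$, and for Euclidean regularisation. We also show that a structural assumption is necessary: bounded Rademacher complexity alone permits a gap of order $1/(\alpha\sqrt N)$.

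## 1 Introduction

A retrieval system must rank many labels, and must do so for many kinds of user. Doubly-stochastic mining (S²M; Rawat et al., 2020) addresses these requirements by selecting twice. Each example is scored on its $k$ hardest negatives among $\bar K$ sampled labels, and each minibatch is scored on its hardest $\alpha$ fraction of examples.

The main guarantee for S²M is a uniform bound on the conditional value-at-risk (CVaR) of the loss (Rawat et al., 2020, Proposition 5). For a class $\mathcal F$ and a loss bounded by $B$, its Rademacher term is
$$\frac1\alpha\Big(\mathrm{Rad}_N(\mathcal F)+\frac B{\sqrt N}\Big).\tag{1}$$
Thus the required sample size grows as $1/\alpha^2$, although a subpopulation of mass $\alpha$ supplies about $\alpha N$ examples. The bound also does not show how $k$ and $\bar K$ matter. *What does mining labels and examples really cost?*

We answer this question through three contributions:

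(i) we prove a comparison inequality for Rademacher averages in which the metric may depend on the hypothesis (Lemma 1);

(ii) we deduce a two-sided CVaR bound, valid at all levels at once, whose sample size grows almost linearly in $1/\alpha$ and logarithmically in $\bar K/k$ (Theorem 2), and we transfer it to the minibatch objective (Corollary 3);

(iii) we give a lower bound that matches up to $\sqrt{\log\log N}$ (Proposition 4), and show that Rademacher complexity cannot replace regularisation (Proposition 5).

In more detail, both forms of mining let a scorer reweight the (example, label) pairs, by a factor of at most $R/\alpha$ with $R=\bar K/k$. A mined pair therefore carries only about $\log(R/\alpha)$ nats of information about the scorer. Covering arguments pay a logarithm at every scale of approximation. We share this information budget among the scales.

## 2 Background and notation

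We write $[z]_+=\max\{z,0\}$, and use $c,C$ for positive universal constants. The vector $\varepsilon$ is uniform on $\{\pm1\}^N$. Suprema are assumed measurable.

### 2.1 Multiclass retrieval

A sample $S=\{(x_i,y_i)\}_{i\le N}$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times[K]$. A scorer is a map $f:\mathcal X\to\mathbb R^K$. For a 1-Lipschitz $\phi:\mathbb R\to\mathbb R_+$ and a set $\bar{\mathcal Y}$ of $\bar K$ negative labels, the stochastic negative mining (SNM) loss of Reddi et al. (2019) is
$$\ell_{\rm snm}(y,u;\bar{\mathcal Y})=\phi(u_y)+\mathrm{avg}_{\mathrm{top}(k)}\{\phi(-u_j):j\in\bar{\mathcal Y}\}.$$
The *expected SNM loss* averages this over $\bar{\mathcal Y}$, whose law depends only on $y$.

### 2.2 Conditional value-at-risk

Let $\mathsf L_f=\ell(\mathsf Y,f(\mathsf X))$ under $\mathcal D$, and let $\widehat{\mathsf L}_f$ be the same variable under the empirical distribution. For $\mathsf U\ge0$ and $\alpha\in(0,1]$,
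$$\mathrm{CVaR}_\alpha(\mathsf U)=\inf_{t\ge0}\Big\{t+\frac{\mathbb E[\mathsf U-t]_+}\alpha\Big\}=\int_0^\infty\min\Big\{1,\frac{\Pr(\mathsf U>u)}\alpha\Big\}\,du.\tag{2}$$
The integral shows that $\mathrm{CVaR}_\alpha(\mathsf L_f)$ bounds the risk on every mixture component of $\mathcal D$ of weight at least $\alpha$. For integer $\alpha N$, the empirical CVaR is the average top-$\alpha N$ loss.

### 2.3 Regularised scorers

We work in the framework of Kakade et al. (2008). Let $W$ be a convex subset of a normed space, and let $\Omega:W\to[0,\Lambda^2]$ be continuous, with
$$\Omega(pa+(1-p)b)\le p\,\Omega(a)+(1-p)\,\Omega(b)-p(1-p)\|a-b\|^2\tag{3}$$
for $a,b\in W$ and $p\in[0,1]$. A class $\mathcal F$ is *$\Lambda$-regularised* if its members have the form $f_j(x)=\langle\Psi(x,j),w\rangle$ with $w\in W$, for fixed features of dual norm $\|\Psi(x,j)\|_*\le1$. The *Euclidean case* is that of a Hilbert space with $\Omega=\|\cdot\|^2$.

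Unit $\ell_p$ and Schatten-$p$ balls, $1<p\le2$, have $\Lambda=(p-1)^{-1/2}$ (Ball et al., 1994). Unit $\ell_1$ and trace-norm balls in dimension $d$ have $\Lambda=O(\sqrt{\log d})$. So do mixtures of $d$ arbitrary scorers bounded by 1.

## 3 Mining losses

### 3.1 The mining ratio

We call $\ell$ an *$(L,R)$-mining loss* if for each $y$ there is a distribution $\mu_y$ on $[K]$, and for each $u\in\mathbb R^K$ a distribution $q_{y,u}\le R\mu_y$, such that
$$\ell(y,u)-\ell(y,u')\le L\sum_jq_{y,u}(j)\,|u_j-u'_j|\qquad\text{for all }u'.\tag{4}$$
Here $q_{y,u}$ describes the labels mined at $u$. It must not depend on $u'$.

### 3.2 Special cases

(a) The expected SNM loss has $L=2$ and $R=\bar K/k$, even for non-convex $\phi$. Given $\bar{\mathcal Y}$, let $A$ be the top-$k$ set at $u$. The top-$k$ average at $u'$ is at least the average over $A$. So we may take $q=\frac12(\delta_y+\mathrm{unif}_A)$ and $\mu=\frac12(\delta_y+\mathrm{unif}_{\bar{\mathcal Y}})$, and then average both over $\bar{\mathcal Y}$.

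(b) A convex loss that is $L$-Lipschitz for $\|\cdot\|_\infty$ has $R=K$. Take $\mu_y$ uniform, and let $Lq_{y,u}$ dominate the absolute value of a subgradient at $u$. This includes the softmax cross-entropy, with $L=2$.

### 3.3 A comparison inequality

For $\kappa\ge1$, define the increasing function
$$\Gamma(\kappa)=\begin{cases}\kappa&\text{in the Euclidean case},\\[2pt] \kappa\,\log\big(e+\frac{\log N}\kappa\big)&\text{otherwise}.\end{cases}$$

**Lemma 1.** *Let $W,\Omega,\Lambda$ be as in §2.3. Pick a distribution $\mu$ on a finite set $Z$, functionals $(x_z)_{z\in Z}$ with $\|x_z\|_*\le1$, and $\kappa\ge1$. For a measure $\nu$ on $Z$, put $\|v\|_\nu^2=\sum_z\nu(z)\langle x_z,v\rangle^2$. Suppose each $\theta\in\Theta$ has a point $w_\theta\in W$, a vector $h_\theta\in\mathbb R^N$ and a distribution $q_\theta\le e^\kappa\mu$, with*
$$\big\|[h_\theta-h_{\theta'}]_+\big\|_2\le\|w_\theta-w_{\theta'}\|_{q_\theta}\qquad\text{for all }\theta,\theta'.\tag{5}$$
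*Then $\mathbb E\sup_\theta\langle\varepsilon,h_\theta\rangle\le C\Lambda\sqrt{\Gamma(\kappa)}$.*

A direct Gaussian comparison needs one metric for all $\theta$. It would replace $q_\theta$ by $e^\kappa\mu$, and give $C\Lambda e^{\kappa/2}$.

## 4 Analysis under heterogeneity

### 4.1 Generalisation bounds for CVaR

Our main result follows from Lemma 1, with $Z$ indexing (example, label) pairs.

**Theorem 2.** *Pick a $\Lambda$-regularised class $\mathcal F$, an $(L,R)$-mining loss whose values on $\mathcal F$ lie in an interval of length $B$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D^N$, for every $f\in\mathcal F$ and every $\alpha\in(0,1]$,*
$$\big|\mathrm{CVaR}_\alpha(\mathsf L_f)-\mathrm{CVaR}_\alpha(\widehat{\mathsf L}_f)\big|\le\mathfrak E_\alpha:=C\,\frac{(L\Lambda+B)\sqrt{\Gamma\big(\log\frac{eR}\alpha\big)}+B\sqrt{\log\frac1\delta}}{\sqrt{\alpha N}}.$$

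For the expected SNM loss, neither $K$ nor the dimension enters except through $\Lambda$. If $R/\alpha\ge N^\eta$, then $\Gamma(\kappa)\le\kappa\log(e+1/\eta)$ at $\kappa=\log(eR/\alpha)$, for every regulariser. This covers the softmax loss with at least $N^\eta$ labels.

### 4.2 From the minibatch objective to subpopulations

Let $\widehat J(f)$ be the expected top-$k'$ average of SNM losses in a minibatch. The expectation is over $N_{\rm mb}$ examples drawn from $S$ with replacement, and over their negatives.

**Corollary 3.** *Let $\ell$ be the expected SNM loss and $\alpha=k'/N_{\rm mb}$. On the event of Theorem 2, every $f\in\mathcal F$ and every subpopulation $\mathcal D'$ of mass at least $\alpha$ satisfy*
$$\mathbb E_{\mathcal D'}\,\ell(\mathsf Y,f(\mathsf X))\le\Big(1-\frac1{2\sqrt{k'}}\Big)^{-1}\widehat J(f)+\mathfrak E_\alpha.$$

### 4.3 Lower bounds

Write $\mathrm{Gap}_\alpha=\sup_{f\in\mathcal F}\{\mathrm{CVaR}_\alpha(\mathsf L_f)-\mathrm{CVaR}_\alpha(\widehat{\mathsf L}_f)\}$. Both results below use the SNM loss with $\phi(z)=[1-z]_+$.

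**Proposition 4.** *Pick $\Lambda>0$, $k\le\bar K$, $\alpha\in(0,1]$ and $0<\delta\le e^{-27}$. Put $R=\bar K/k$ and suppose $\alpha N\ge C\log\frac{eR}{\alpha\delta}$. There are a distribution and a Euclidean $\Lambda$-regularised class, with $B=2\Lambda$, such that with probability greater than $\delta$,*
$$\mathrm{Gap}_\alpha\ge c\,\Lambda\sqrt{\frac{\log(eR/\alpha)+\log(1/\delta)}{\alpha N}}.$$

Thus, in the worst case over $\Lambda$-regularised classes, Theorem 2 is optimal up to $\sqrt{\log\log N}$. It is optimal up to constants when $R/\alpha\ge N^\eta$ for fixed $\eta>0$, and in the Euclidean case.

One might hope to replace $\Lambda$ by a Rademacher complexity, as in (1). This fails even for the worst-case complexity
$$\overline{\mathrm{Rad}}_n(\mathcal F)=\sup_{(x_i,j_i)_{i\le n}}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i\le n}\varepsilon_if_{j_i}(x_i).$$

**Proposition 5.** *Let $\alpha=1/P$ for an integer $P\ge2$. There are a distribution and a finite class, with $K=2$ and $R=B=1$, such that $\overline{\mathrm{Rad}}_n(\mathcal F)\le4/\sqrt n$ for every $n$, and yet*
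$$\mathbb E\,\mathrm{Gap}_\alpha\ge\frac1{4\alpha\sqrt N}\qquad\text{for all }N\ge P^2(9P)^P.$$

At the smallest such $N$, Theorem 2 with $\Lambda=O(1)$ would give $O(\log(1/\alpha)/\sqrt{\alpha N})$, which is far smaller for small $\alpha$.

### 4.4 Relation to existing work

The proof of (1) applies scalar contraction to a loss of $K$ scores. Proposition 4 shows that some dependence on the labels is needed, so we compare with (1) after inserting a vector contraction inequality. The table gives the order of $\sqrt N\cdot\mathrm{Gap}_\alpha$ when $L,\Lambda,B,\delta$ are constants.

| Result | Setting | Order |
|---|---|---|
| (1) with Maurer (2016) | any regulariser | $\sqrt K/\alpha$ |
| (1) with Lei et al. (2019) | any regulariser | $\log^{3/2}(NK)/\alpha$ |
| Theorem 2 | any regulariser | at most $\sqrt{\log(eR/\alpha)\log\log N/\alpha}$ |
| Theorem 2 | $R/\alpha\ge N^\eta$, or Euclidean | $\sqrt{\log(eR/\alpha)/\alpha}$ |
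| Proposition 4 | lower bound | $\sqrt{\log(eR/\alpha)/\alpha}$ |

Among CVaR bounds, that of Lee et al. (2020) retains the factor $1/\alpha$. Mhammedi et al. (2020) obtain $1/\sqrt\alpha$ for randomised predictors, in terms of a KL divergence. Mansouri (2026) gives optimal rates for finite classes, and Mulumudi et al. (2026) treat VC classes with heavy tails.

The closest precursor of Lemma 1 is Theorem 5.2 of *Optimal Rates for Learning k-Means* (arXiv:2612.45100). It bounds the Gaussian average of maxima of $r$ linear functions on a Euclidean ball by $C\sqrt{\log r/N}$, removing a sample-size logarithm present in Appert and Catoni (2021). That special case, for the mean risk, is therefore known. Lemma 1 allows any strongly convex regulariser, and replaces the number of linear pieces by a density ratio. The distinction matters because a top-$k$ average has $\binom{\bar K}k$ pieces but ratio $\bar K/k$. For general regularisers, the bound is to our knowledge new even at $\alpha=1$.

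Our proof adapts several known ideas. Chaining with mutual information is due to Asadi et al. (2018). Decomposing a measure into concentrated pieces at a small cost in entropy appears in Austin (2020) and Eldan (2020). The one-sided variance estimate is the Efron–Stein device for convex functions (Boucheron et al., 2013). The penalised maximum in Step 4 follows the interpolation method of van Handel (2018) and Zadik's (2026) Bayesian proof of the majorising measure theorem. In our version the metric grows as information is revealed. The bias bound for empirical CVaR is known (Levy et al., 2020), and we include a short proof.

## 5 Conclusion and future work

For regularised scorers, protecting all subpopulations of mass $\alpha$ reduces the effective sample size to about $\alpha N/\log(eR/\alpha)$. We do not know whether the factor $\sqrt{\log\log N}$ is necessary for some non-Euclidean regularisers. Samplers of negatives that depend on the current scorer would also be of interest.

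## A Proofs

We use the following standard facts. In (F3) and (F4), $X\sim\mathrm{Bin}(N,p)$ with $p\le1/2$.

- **(F1)** $\mathbb E_QU\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^U$ (Donsker–Varadhan).
- **(F2)** If $U=\sup_{v\in A}|\langle\varepsilon,v\rangle|$ and $p\ge1$, then $\|U\|_{L^p}\le C(\mathbb EU+\sqrt p\,\sup_{v\in A}\|v\|_2)$ (Ledoux and Talagrand, 1991, Theorem 4.7).
- **(F3)** If $0<\eta\le1/2$ and $\eta^2pN\ge3$, then $\Pr(X\le(1-\eta)pN)\ge e^{-9\eta^2pN}$ (Klein and Young, 2015).
- **(F4)** If $Np\ge1$, then $\mathbb E|X-Np|\ge\sqrt{Np(1-p)/2}$ (Berend and Kontorovich, 2013). Hence $\mathbb E[Np-X]_+\ge\sqrt{Np}/4$.
- **(F5)** Multinomial counts satisfy $\Pr(n_a>t\text{ for all }a)\le\prod_a\Pr(n_a>t)$ (Joag-Dev and Proschan, 1983).

### Proof of Lemma 1

Rescale so that $\Lambda=1$. By (3), $W$ has diameter at most 2. Fix any map $\varepsilon\mapsto\theta(\varepsilon)$, and write $w,h,q$ for the resulting random objects. It suffices to bound $\mathbb E\langle\varepsilon,h\rangle$. We may replace $W$ by the convex hull of the finitely many values of $w$, which is compact. Given $\varepsilon$, draw $J\sim q$. Put $s_m=4^m$.

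**Step 1: a filtration with sub-Gaussian posteriors.** Let $\mathcal G_0$ be trivial. We write $\bar w_m,\bar h_m,\bar q_m$ for conditional means given $\mathcal G_m$, and obtain $\mathcal G_m$ from $\mathcal G_{m-1}$ in two stages.

First, we reveal a linear observation $Y_m$ of $w$ with fresh independent Gaussian noise. Its coefficients and noise variances are $\mathcal G_{m-1}$-measurable, and will be chosen in Step 4 or 5. Let $\pi$ be the resulting posterior law of $\varepsilon$, and let $w_A=\mathbb E_\pi[w\mid A]$.

Second, among the finitely many partitions of $\{\pm1\}^N$, we take the first that maximises
$$\sum_A\pi(A)\big(s_m\Omega(w_A)+\log\pi(A)\big),$$
and reveal the cell containing $\varepsilon$.

Given $\varepsilon$, the filtration is independent of $J$. So $J$ has conditional law $\bar q_m$ given $\mathcal G_m$, and the mutual informations $\kappa_l=I(J;\mathcal G_{l+1}\mid\mathcal G_l)$ satisfy
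$$\sum_{l\ge0}\kappa_l\le I(J;\varepsilon)\le\mathbb E\,\mathrm{KL}(q\|\mu)\le\kappa.\tag{6}$$

Let $I_m=I(\varepsilon;\mathcal G_m)$ and $\iota_m=I(\varepsilon;Y_m\mid\mathcal G_{m-1})$. Comparing with the trivial partition and using Jensen's inequality gives
$$I_m-I_{m-1}\le\iota_m+s_m\,\mathbb E[\Omega(\bar w_m)-\Omega(\bar w_{m-1})].$$
Since $0\le\Omega\le1$, it follows that
$$\sum_{m\ge1}\frac{I_m}{s_m}\le\frac43\Big(1+\sum_{m\ge1}\frac{\iota_m}{s_m}\Big).\tag{7}$$

Next, split a cell $A$ into $E$ and $A\setminus E$, with $p=\pi(E\mid A)\in(0,1)$. Maximality and (3) bound $s_mp(1-p)\|w_E-w_{A\setminus E}\|^2$ by the binary entropy of $p$, which is at most $p\log(e/p)$. As $w_E-w_A=(1-p)(w_E-w_{A\setminus E})$, we get
$$s_m\|w_E-w_A\|^2\le\log(e/p).$$
For $\|x\|_*=1$ and $t>0$, the choice $E=A\cap\{\langle x,w-w_A\rangle\ge t\}$ gives $p\le e^{1-s_mt^2}$. Integrating both tails shows that $\exp(s_m\langle x,w-\bar w_m\rangle^2/2)$ has conditional mean at most $1+2e\le8$. For $m=0$ the diameter gives the bound $e^2\le8$. By convexity of the exponential, for all $\|x\|_*\le1$ and $m\ge0$,
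$$\mathbb E\big[e^{s_m\langle x,w-\bar w_m\rangle^2/2}\mid\mathcal G_m\big]\le1+7\|x\|_*^2,\qquad s_m\mathbb E\big[\langle x,w-\bar w_m\rangle^2\mid\mathcal G_m\big]\le14\|x\|_*^2.\tag{8}$$

**Step 2: chaining.** Put $e_m^2=\mathbb E\|h-\bar h_m\|_2^2$ and $M=\lceil\log_4N\rceil$. Let $\eta_m=\mathbb E[\varepsilon\mid\mathcal G_m]$. Apply (F1) to the posterior and the uniform law, with $U=\langle\eta_m,\cdot\rangle$. This gives $\mathbb E\|\eta_m\|_2^2\le2I_m$. Therefore
$$\mathbb E\langle\varepsilon,h\rangle=\sum_{m=1}^M\mathbb E\langle\eta_m,\bar h_m-\bar h_{m-1}\rangle+\mathbb E\langle\varepsilon,h-\bar h_M\rangle\le\sum_{m=1}^M\sqrt{2I_m}\,e_{m-1}+\sqrt{s_M}\,e_M.$$
By Cauchy–Schwarz and (7),
$$\mathbb E\langle\varepsilon,h\rangle\le C\Big(1+\sum_{m\ge1}\frac{\iota_m}{s_m}\Big)^{1/2}\Big(\sum_{m=0}^Ms_me_m^2\Big)^{1/2}.\tag{9}$$

Given $\mathcal G_m$, draw a posterior copy $(w'_m,h'_m)$ of $(w,h)$, conditionally independent of $(\varepsilon,J)$. Exchangeability and (5) give
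$$e_m^2=\tfrac12\mathbb E\|h-h'_m\|_2^2=\mathbb E\|[h-h'_m]_+\|_2^2\le\mathbb E\langle x_J,w-w'_m\rangle^2.\tag{10}$$

**Step 3: the dependence of $J$ on $w$.** Let $y=(y_z)$ be any deterministic family in the dual unit ball. Put $\Delta_l=\bar w_{l+1}-\bar w_l$ and
$$a_l(y)=s_l\,\mathbb E\langle y_J,\Delta_l\rangle^2,\qquad b_l(y)=s_l\,\mathbb E\sum_z\bar q_l(z)\langle y_z,w-\bar w_l\rangle^2.$$
Conditional independence gives $s_m\mathbb E\langle y_J,w'_m-\bar w_m\rangle^2=b_m(y)$. By (8) and finiteness of $Z$, $\langle y_J,w-\bar w_m\rangle=\sum_{l\ge m}\langle y_J,\Delta_l\rangle$ in $L^2$. Cauchy–Schwarz with weights $2^{m-l}$ now yields
$$s_m\mathbb E\langle y_J,w-w'_m\rangle^2\le2b_m(y)+4\sum_{l\ge m}2^{m-l}a_l(y).\tag{11}$$

To bound $a_l(y)$, consider the joint law of $J$ and the history up to time $l+1$. Form a reference law by keeping the history and redrawing $J$ from $\bar q_l$. The divergence of the true law from the reference law is $\kappa_l$. Let $U=s_l\langle y_J,\Delta_l\rangle^2$. Under the reference law, conditional Jensen and (8) give
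$$\mathbb E_0U\le b_l(y),\qquad\mathbb E_0e^{U/2}\le1+7\,\mathbb E\|y_J\|_*^2\le8.$$
Thus (F1), applied to $U/2$, and (8) give
$$a_l(y)\le2\kappa_l+14\,\mathbb E\|y_J\|_*^2,\qquad b_l(y)\le14\,\mathbb E\|y_J\|_*^2.\tag{12}$$

For $T\ge4$, separating the cases $U\le T$ and $U>T$ shows that $T(e^{U/T}-1)\le2U+Te^{-T/4}e^{U/2}$. So (F1), applied to $U/T$, also gives
$$a_l(y)\le T\kappa_l+2b_l(y)+8Te^{-T/4}.\tag{13}$$

Take $y=x$ and $T=4\log(e+M/\kappa)$, so that $(M+1)e^{-T/4}\le\kappa$. Sum (11) over $m\le M$, using (13) for $l\le M$ and (12) for $l>M$. With (6) and (10), this proves
$$\sum_{m=0}^Ms_me_m^2\le C\Big(\kappa\log\big(e+\tfrac{\log N}\kappa\big)+\sum_{m\ge0}b_m(x)\Big).\tag{14}$$

**Step 4: observations for a general regulariser.** By (9) and (14), it suffices to arrange that $\sum_mb_m(x)\le C\kappa$ and $\sum_m\iota_m/s_m\le C$. Define recursively
$$\nu_m(z)=\max_{l\le m}\bar q_l(z),\qquad\sigma_m=\sum_{l\le m}s_l\nu_l\le\tfrac43s_m\nu_m,$$
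$$Y_{m+1}(z)=2\sigma_m(z)\langle x_z,w\rangle+\sqrt{\kappa\,\nu_m(z)}\;\gamma_{m+1,z},$$
where the $\gamma_{m+1,z}$ are fresh standard Gaussians.

For each $z$, $\bar q_m(z)$ is a martingale in $[0,e^\kappa\mu(z)]$. Integrating Doob's inequality $\Pr(\nu_m(z)\ge t)\le\bar q_0(z)/t$ gives
$$\mathbb E\,\nu_m(Z)\le\sum_z\bar q_0(z)\Big(1+\log\frac{e^\kappa\mu(z)}{\bar q_0(z)}\Big)\le1+\kappa.$$
Put $\nu_{-1}=0$ and $d_m=\mathbb E[\nu_m(Z)-\nu_{m-1}(Z)]$. Then $\sum_md_m\le2\kappa$.

Let $(X_z)_{z\in Z}$ be independent standard Brownian motions, independent of everything above. For $u\in W$, define
$$\Phi_m(u)=\sqrt\kappa\sum_zX_z(\nu_m(z))\langle x_z,u\rangle-\kappa\,\Omega(u)-\|u-w\|_{\sigma_m}^2,$$
and $\Phi_{-1}=-\kappa\Omega$. Let $u_m$ be the unique maximiser of $\Phi_m$, and put $r_m=s_m\mathbb E\|u_m-w\|_{\nu_m}^2$.

Suppose $\Phi+\kappa\Omega$ is concave and $u^*$ maximises $\Phi$. Then (3) gives $\Phi(u)\le\Phi(u^*)-\kappa\|u-u^*\|^2$. Hence, for $\xi\in\mathbb R$,
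$$\max_u\{\Phi(u)+\xi\langle x_z,u\rangle\}\le\max\Phi+\xi\langle x_z,u^*\rangle+\frac{\xi^2}{4\kappa}.\tag{15}$$
Condition on everything except the Brownian motions. The function $\Phi_m+s_m\|\cdot-w\|_{\nu_m}^2$ is obtained from $\Phi_{m-1}$ by adding the terms $\xi_z\langle x_z,\cdot\rangle$. Here the $\xi_z$ are centred, independent of each other and of $\Phi_{m-1}$, and have variances $\kappa(\nu_m(z)-\nu_{m-1}(z))$. Apply (15) to these terms one at a time, and evaluate the resulting function at $u_m$. We obtain
$$\mathbb E\max\Phi_m+r_m\le\mathbb E\max\Phi_{m-1}+d_m/4.$$
Since $\max\Phi_{-1}\le0$ and $\mathbb E\max\Phi_m\ge\mathbb E\,\Phi_m(w)\ge-\kappa$, telescoping gives $\sum_mr_m\le3\kappa/2$.

Expanding the square in $\Phi_m$ shows that $u_m$ is a function of the history up to time $m$ and of the vector
$$\big(2\sigma_m(z)\langle x_z,w\rangle+\sqrt\kappa\,X_z(\nu_m(z))\big)_{z\in Z}.$$
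Given $\mathcal G_m$ and $\varepsilon$, this vector has the same law as $Y_{m+1}$. Applying the same function to $Y_{m+1}$ gives a $\mathcal G_{m+1}$-measurable estimator of $w$ with the same expected error as $u_m$. The conditional mean is at least as accurate, so
$$s_m\mathbb E\|w-\bar w_{m+1}\|_{\nu_m}^2\le r_m.$$

Put $v_m=s_m\mathbb E\|w-\bar w_m\|_{\nu_m}^2$ and $r_{-1}=0$. Split $\nu_m$ into $\nu_{m-1}$ and its $\mathcal G_m$-measurable increment, and apply (8) to the increment. This gives $v_m\le4r_{m-1}+14d_m$. As $\bar q_m\le\nu_m$,
$$\sum_mb_m(x)\le\sum_mv_m\le34\kappa.$$

Finally, $\iota_{m+1}$ is at most the expected divergence of the conditional law of $Y_{m+1}$ from the Gaussian with $\bar w_m$ in place of $w$. Therefore
$$\iota_{m+1}\le\mathbb E\sum_{z:\,\nu_m(z)>0}\frac{4\sigma_m(z)^2\langle x_z,w-\bar w_m\rangle^2}{2\kappa\,\nu_m(z)}\le\frac{s_{m+1}v_m}\kappa.$$
So $\sum_m\iota_m/s_m\le34$, which proves the general case.

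**Step 5: observations in the Euclidean case.** Let $D=e^\kappa$. Project each $x_z$ onto the span of the values of $w$. Choose coordinates on this span that diagonalise $\mathbb E\,w\otimes w$, with eigenvalues $\lambda_a>0$ and $\sum_a\lambda_a\le1$.

Put $t_{m,a}=s_m\lambda_a$. At scale $m$, call coordinate $a$ *low* if $t_{m,a}<1/D$, *high* if $t_{m,a}>D$, and *middle* otherwise. No coordinate is high at $m=0$. Let $Y_m$ reveal each high coordinate $w_a$ with independent Gaussian noise of variance $\lambda_at_{m,a}^{-3}$. The Gaussian channel capacity bound gives
$$\sum_m\frac{\iota_m}{s_m}\le\sum_a\lambda_a\sum_{m:\,t_{m,a}>D}\frac{\log(1+t_{m,a}^3)}{2t_{m,a}}\le C.$$

Split $x_z=x_z^{\rm lo}+x_z^{\rm mid}+x_z^{\rm hi}$ at scale $m$. Let $c_a=\sum_z\mu(z)x_{z,a}^2$, so that $\sum_ac_a\le1$. For a fixed $x$, $\mathbb E\langle x,w-w'_m\rangle^2$ is at most twice the mean squared error of any $\mathcal G_m$-measurable estimator of $\langle x,w\rangle$. Estimate the low coordinates by 0 and the high ones by $Y_m$. Since $q\le D\mu$,
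$$s_m\mathbb E\big[\langle x_J^{\rm lo},w-w'_m\rangle^2+\langle x_J^{\rm hi},w-w'_m\rangle^2\big]\le2D\Big(\sum_{a\text{ low}}c_at_{m,a}+\sum_{a\text{ high}}c_at_{m,a}^{-2}\Big).$$
These are geometric series in $m$, with total at most $C$.

For the middle part, (11) and (12) give
$$s_m\mathbb E\langle x_J^{\rm mid},w-w'_m\rangle^2\le8\sum_{l\ge m}2^{m-l}\kappa_l+140\,\mathbb E\|x_J^{\rm mid}\|^2.$$
Each coordinate is middle at no more than $1+\log_2D$ scales. By (6), the sum over $m$ is at most $C\kappa$. Now (9) and (10) finish the proof. ∎

### Proof of Theorem 2

Rescale and shift the loss so that $L=1$ and its values lie in $[0,B]$. Fix an integer $r\ge0$, and first consider $\alpha\in(2^{-r-1},2^{-r}]$. Put
$$k'=\alpha N,\qquad k_0=2^{-r}N,\qquad\kappa=\log(e2^rR).$$
Here $k'$ need not be an integer. For fixed $f$, let $n(u)$ count the examples of $S$ with loss greater than $u$. By (2),
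$$\mathrm{CVaR}_\alpha(\widehat{\mathsf L}_f)=\frac1{k'}\int_0^B\min\{n(u),k'\}\,du.$$

**Bias.** For $X\sim\mathrm{Bin}(N,p)$, the difference $\min\{Np,k'\}-\mathbb E\min\{X,k'\}$ is nonnegative by Jensen's inequality. For $p\le\alpha$ it is at most $\mathbb E[Np-X]_+\le\sqrt{k'}$, and for $p\ge\alpha$ it is nonincreasing in $p$. Hence
$$0\le\mathrm{CVaR}_\alpha(\mathsf L_f)-\mathbb E\,\mathrm{CVaR}_\alpha(\widehat{\mathsf L}_f)\le B/\sqrt{k'}.\tag{16}$$

**Localisation.** Let $S'$ be an independent sample, with counts $n'(u)$. For $\theta=(w,t)\in W\times[0,B]$, where $w$ represents some $f\in\mathcal F$, let $g_\theta\in\mathbb R^N$ have entries $[\ell(y_i,f(x_i))-t]_+$. Define $g'_\theta$ likewise on $S'$. For $j\ge0$, put
$$n_j=2^{j+2}k_0,\qquad\Theta_j=\{\theta:n(t)+n'(t)\le n_j\},\qquad U_j=\sup_{\theta\in\Theta_j}\Big|\sum_i(g'_{\theta,i}-g_{\theta,i})\Big|.$$
We claim that, for all $f$ and all $\alpha$ in the range, the empirical CVaRs on $S$ and $S'$ differ by at most
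$$\frac2{k'}\sum_{j\ge0}2^{-j}U_j.\tag{17}$$

Let $t$ be the least $u\in[0,B]$ with $n(u)\le k'$. The integrand $\min\{n',k'\}-\min\{n,k'\}$ is nonpositive below $t$. Divide $[t,B]$ into the intervals $A_0=\{n+n'\le n_0\}$ and $A_j=\{n_{j-1}<n+n'\le n_j\}$ for $j\ge1$.

On $A_0$ the integrand is at most $n'-n$. On $A_j$ with $j\ge1$ it is at most $k_0$, while $n'-n\ge(2^{j+1}-2)k_0\ge2^jk_0$. So on every $A_j$ it is at most $2^{-j}(n'-n)$.

By right-continuity and monotonicity, both endpoints of a nonempty $A_j$ have $n+n'\le n_j$. Also, $\int_u^Bn=\sum_ig_{(w,u),i}$. Thus $\int_{A_j}(n'-n)\le2U_j$. Summing over $j$, and then exchanging the samples, proves (17).

**Applying Lemma 1.** Fix both samples and $j$. Equip $W\times[0,B]$ with the norm $(\|w\|^2+t^2)^{1/2}$ and the regulariser $\Omega(w)+t^2\le\Lambda^2+B^2$. This preserves (3) and the Euclidean case.

Let $Z=[N]\times\{0,\dots,K\}$. The functional at $(i,0)$ returns $t$, and that at $(i,a)$ returns $f_a(x_i)$ for $a\ge1$. Set $\mu(i,0)=1/(2N)$ and $\mu(i,a)=\mu_{y_i}(a)/(2N)$.

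For $\theta\in\Theta_j$, at most $n_j$ indices have $g_{\theta,i}>0$. For these indices, put mass $1/(2n_j)$ on $(i,0)$ and mass $q_{y_i,f(x_i)}(a)/(2n_j)$ on $(i,a)$. The total mass is at most 1. Add a multiple of $\mu$ to obtain a distribution
$$q_\theta\le(RN/n_j+1)\,\mu\le e^\kappa\mu.$$
For $\tilde\theta=(\tilde w,\tilde t)$, inequality (4) gives
$$[g_{\theta,i}-g_{\tilde\theta,i}]_+\le\mathbf 1\{g_{\theta,i}>0\}\Big(\sum_aq_{y_i,f(x_i)}(a)\,|f_a(x_i)-\tilde f_a(x_i)|+|t-\tilde t|\Big).$$
Squaring and summing gives $\|[g_\theta-g_{\tilde\theta}]_+\|_2^2\le4n_j\|\theta-\tilde\theta\|_{q_\theta}^2$. Lemma 1 therefore yields
$$\mathbb E_\varepsilon\sup_{\theta\in\Theta_j}|\langle\varepsilon,g_\theta\rangle|\le C(\Lambda+B)\sqrt{n_j\Gamma(\kappa)}.$$
The absolute value costs only a factor 2, because $t=B$ gives $g_\theta=0$. The same bound holds for $g'_\theta$.

**Concentration.** The set $\Theta_j$ is unchanged by swapping the $i$th examples of $S$ and $S'$. So $U_j$ has the law of $\sup_{\Theta_j}|\langle\varepsilon,g'_\theta-g_\theta\rangle|$. On $\Theta_j$ we have $\|g'_\theta-g_\theta\|_2\le B\sqrt{n_j}$. By (F2),
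$$\|U_j\|_{L^p}\le C\sqrt{n_j}\,\big((\Lambda+B)\sqrt{\Gamma(\kappa)}+B\sqrt p\big).$$
Combining (16), Jensen's inequality over $S'$, and (17) gives
$$\Big\|\sup_{f,\alpha}\big|\mathrm{CVaR}_\alpha(\mathsf L_f)-\mathrm{CVaR}_\alpha(\widehat{\mathsf L}_f)\big|\Big\|_{L^p}\le C\,\frac{(\Lambda+B)\sqrt{\Gamma(\kappa)}+B\sqrt p}{\sqrt{k_0}}.$$

Take $p=\log(2^{r+2}/\delta)$. By Markov's inequality, the supremum exceeds $e$ times this bound with probability at most $2^{-r-2}\delta$. A union bound over $r$ completes the proof, since $k_0\ge\alpha N$, $\kappa\le\log(eR/\alpha)$ and $p\le2\Gamma(\kappa)+\log(1/\delta)$. ∎

### Proof of Corollary 3

The top-$k'$ average is convex, so replacing each SNM loss by its mean over the negatives cannot increase $\widehat J(f)$. With $\psi(p)=\mathbb E\min\{\mathrm{Bin}(N_{\rm mb},p),k'\}$, this gives
$$\widehat J(f)\ge\frac1{k'}\int_0^\infty\psi\big(\Pr(\widehat{\mathsf L}_f>u)\big)\,du.$$
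The derivative $\psi'(p)=N_{\rm mb}\Pr(\mathrm{Bin}(N_{\rm mb}-1,p)<k')$ is nonnegative and nonincreasing, and $\psi(0)=0$. Hence $\psi(p)\ge\psi(\alpha)\min\{1,p/\alpha\}$. Moreover,
$$\psi(\alpha)=k'-\tfrac12\mathbb E|\mathrm{Bin}(N_{\rm mb},\alpha)-k'|\ge k'-\tfrac12\sqrt{k'}.$$
The result follows from (2) and Theorem 2. ∎

### Proof of Proposition 4

Let $K=\bar K+1$ and $y=K$, so that all negatives are sampled. Put $G=\lfloor R\rfloor$, $P=\lceil2/\alpha\rceil$, $p=1/P\in[\alpha/3,\alpha/2]$ and $d=GP$. Then $\max\{2,R/\alpha\}\le d\le3R/\alpha$.

Draw $x$ uniformly from $[P]^G$. Form $G$ disjoint groups of $k$ negative labels. Labels in group $g$ receive the basis vector $e_{g,x_g}\in\mathbb R^{G\times P}$ as their feature, and all other labels receive 0. Let $W$ be the Euclidean ball of radius $\Lambda$. All losses lie in $[2-\Lambda,2+\Lambda]$.

The parameter $w=\Lambda e_{g,a}$ has loss $2+\Lambda\mathbf 1\{x_g=a\}$. If $\hat p_{g,a}$ is the empirical frequency of $\{x_g=a\}$, then (2) gives
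$$\mathrm{Gap}_\alpha\ge\frac\Lambda\alpha\max_{g,a}(p-\hat p_{g,a}).$$

Choose $\eta>0$ with $9\eta^2pN=\log(d/(2\delta))$. Our assumptions give $\eta^2pN\ge3$ and $\eta\le1/2$. By (F3), each event $\{\hat p_{g,a}\le(1-\eta)p\}$ has probability at least $2\delta/d$. By (F5) and independence across groups, some such event occurs with probability at least $1-e^{-2\delta}>\delta$. In that case
$$\mathrm{Gap}_\alpha\ge\frac{\Lambda\eta p}\alpha\ge\Lambda\sqrt{\frac{\log(d/(2\delta))}{27\alpha N}},$$
which is the claimed bound. ∎

### Proof of Proposition 5

**Construction.** For $m\in[P]$, let $d_m=(9P)^m$. Instances are triples $(m,i,a)$ with $i\in[d_m]$ and $a\in[P]$. Each has probability $p_m=1/(P^2d_m)$, and we call $m$ its level.

Functions are indexed by $c=(c_1,\dots,c_P)$ with $c_m\in\{0,1\}^{d_m}$. Assign to each prefix $c_{<m}$ a word $\tau(c_{<m})\in[P]^{d_m}$, so that the words of distinct prefixes at level $m$ agree in at most $2d_m/P$ positions. Level 1 has a single prefix. For $m\ge2$, random words succeed: there are at most $16^{d_{m-1}}$ pairs, and by Chernoff's bound each fails with probability at most $e^{-d_m/(3P)}=e^{-3d_{m-1}}$. Define
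$$g_c(m,i,a)=d_m^{-1/2}\,c_m(i)\,\mathbf 1\{a=\tau(c_{<m})_i\}.$$
Take $f=(g_c,0)$, $y=2$ and $k=\bar K=1$. The loss is then $2+g_c$.

**Rademacher complexity.** Group repeated sample points, and condition on the absolute value $v_z$ of the sum of signs at each instance $z$. Since $\mathbb E\|v\|_2\le\sqrt n$, it suffices to prove
$$\mathbb E\sup_c\sum_z\varepsilon_zv_zg_c(z)\le4\qquad\text{whenever }v\ge0\text{ and }\|v\|_2=1.$$

Let $v_m$ be the restriction of $v$ to level $m$. For a prefix $b$ at this level, let $u_b$ be the unit vector with entries $d_m^{-1/2}\mathbf 1\{a=\tau(b)_i\}$. If $c_{<m}=b$, then level $m$ contributes at most $\langle v_m,u_b\rangle$ to the sum.

Call $b$ *heavy* if $\langle v_m,u_b\rangle>2\|v_m\|_2/\sqrt P$. Distinct prefixes have $\langle u_b,u_{b'}\rangle\le2/P$. If a level has $H\ge1$ heavy prefixes, summing over them and using Cauchy–Schwarz gives $4H^2/P<H+2H^2/P$. So $H<P/2$.

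Given $c$, let $m^*$ be the last level at which its prefix is heavy, or 0 if there is none. The levels above $m^*$ contribute at most $\sum_m2\|v_m\|_2/\sqrt P\le2$. Level $m^*$ contributes at most 1. The restriction of $g_c$ to the lower levels is zero or is determined by a heavy prefix. It thus lies in a fixed set of at most $P^2$ functions, each bounded by $(9P)^{-1/2}$. By the sub-Gaussian maximal inequality, their expected maximum is at most $\sqrt{2\log(P^2)/(9P)}\le1$. The total is at most 4.

**The gap.** Each $g_c$ is supported on a set of mass at most $\alpha$. By (2),
$$\mathrm{Gap}_\alpha\ge\frac1\alpha\sup_c\Big(\mathbb Eg_c-\frac1N\sum_ig_c(x_i)\Big).$$
Choose $c$ level by level, setting $c_m(i)=1$ exactly when $(m,i,\tau(c_{<m})_i)$ occurs fewer than $Np_m$ times in $S$. The prefix depends only on the counts at lower levels. Given those counts, the counts at level $m$ are exchangeable. Each selected count therefore has marginal law $\mathrm{Bin}(N,p_m)$, and $Np_m\ge1$. By (F4),
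$$\mathbb E\,\mathrm{Gap}_\alpha\ge\frac1{\alpha N}\sum_{m=1}^P\sqrt{d_m}\,\frac{\sqrt{Np_m}}4=\frac1{4\alpha\sqrt N}.\qquad∎$$
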